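\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\trans}{\mathrm{T}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hist}{\overline{\mathcal{O}}}
\allowdisplaybreaks

\title{A short proof of the limit theorems for varying coefficient models with informative observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When visit times in a longitudinal study depend on earlier outcomes, a varying coefficient model can be fitted by spline least squares with inverse-intensity weights. Gu, Xu and Sang (2026) gave a convergence rate and a pointwise central limit theorem for this estimator. We derive both from one short analysis of the normal equations. The estimated baseline intensity varies little on the support of a B-spline, so it factors out of each equation, and neither its consistency nor its rate of convergence is needed. A single use of H\"older's inequality handles the dependence within subjects. The argument allows faster growth of the spline dimension, does not need a higher-order kernel, and covers the endpoints of the study period. It also shows that the original asymptotic variance needs a correction, because the weights can be correlated with the squared errors. We give a counterexample to the original formula, prove the limit theorem with the correct variance, and determine when the original formula can be kept.
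\end{abstract}

\section{Introduction}\label{sec:intro}

Many cohort studies ask how the effect of a risk factor changes over the course of a disease. Two features of such studies complicate the statistical theory. First, the effect is an unknown function of time and must be estimated nonparametrically. Second, patients often decide when to return in the light of their earlier results. The usual device of conditioning on the observation times then fails, since the errors need not have mean zero given those times.

For noninformative observation times, the varying coefficient model of \citet{Hoover1998} is well understood. \citet{Huang2002,Huang2004} obtained convergence rates and asymptotic normality for estimators based on splines. In ordinary nonparametric regression, the local behaviour of spline least squares was worked out by \citet{Zhou1998} and \citet{Huang2003}, and \citet{Cattaneo2020} treated general local bases.

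For informative observation times, \citet{Lin2004} weighted each visit by the reciprocal of its intensity, and \citet{Sang2025} combined such weights with penalized splines to estimate mean and covariance functions. \citet{Gu2026}, hereafter GXS, brought the method to the varying coefficient model. Their Theorem 4.1 is an $L^2$ rate, and their Theorem 4.2 is a pointwise central limit theorem. Their weights contain a kernel estimator of the baseline intensity. They control its effect by making it converge at least as fast as the spline estimator, which calls for a smooth baseline, a kernel of matching order, and the rate theory of kernel intensity estimators. The endpoints present a further obstacle, because the kernel estimator is inconsistent there.

In this article we bypass that theory. The proof rests on three observations.
\begin{enumerate}
\item Each normal equation involves only the visits in the support of one B-spline. Summation by parts takes the estimated baseline out of the equation, at a cost proportional to its variation on that support. Its distance from the true baseline plays no role.
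\item The serial number of a visit is known just before the visit occurs. Using it as a weight in H\"older's inequality reduces every moment bound to a calculation at a single time.
\item The inverse of a well-conditioned band matrix stays bounded in a norm that discounts distant coordinates. In that norm, the pointwise expansion is the same as for a regression with finitely many parameters.
\end{enumerate}
The first is related to the observation of \citet{Buzkova2007} that the baseline can be left out of the weights in a parametric regression. The third is classical: the decay of inverses of band matrices is due to \citet{Demko1977}, it is a standard tool in spline regression, and we prove it by the conjugation argument of \citet{Combes1973}. We bound the Gram matrix by second moments, as in \citet{Newey1997}. No exponential inequality, truncation or entropy bound is used. The proofs of GXS are in a supplement that we have not seen, so our comparison is with the argument outlined in their main text. We know of no other proof.

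We obtain the rate of GXS with $q^2=o(n)$ in place of $q^4\log n=o(n)$, where $q$ is the spline dimension. Their central limit theorem cannot be proved exactly as printed, because its variance formula is wrong in general (Proposition~\ref{prop:counter}). We prove it with the correct variance and characterize the cases in which the printed version holds. Remark~\ref{rmk:conditions} lists the conditions that GXS leave implicit and that we state.

Sections~\ref{sec:setup} and \ref{sec:estimation} recall the model and the estimator. Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:discussion} comments on them. All proofs are in the Supplementary Material at the end of the article.

\section{Preliminary setup}\label{sec:setup}

\subsection{Data and outcome model}

There are $n$ independent and identically distributed subjects. We write $\Pn$ for the average over subjects and usually drop the subject index. A subject is followed until time $C\le\tau$ and is seen at times $t_1<\dots<t_m\le C$, which have counting process $N$. Put $R(s)=\ind(C\ge s)$. Each visit records an outcome $Y$ and a $d$-vector of covariates $X$, related by
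\begin{equation}\label{eq:model}
Y(s)=\beta(s)^\trans X(s)+e(s),\qquad e(s)=b(s)+\epsilon(s),\qquad s\in[0,\tau].
\end{equation}
The subject effect $b$ and the measurement error $\epsilon$ are independent and centered. The former has covariance function $\Sigma_b$ and the latter has variance $\sigma_\epsilon^2(s)$, so $e(s)$ has variance $\sigma^2(s)=\Sigma_b(s,s)+\sigma_\epsilon^2(s)$. Let $\hist(s-)$ denote the visit times, outcomes and covariates recorded before time $s$.

Integrals without limits are over $[0,\tau]$. We use $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $[0,\tau]$, and $\|\xi\|_\nu=(E|\xi|^\nu)^{1/\nu}$. For a vector $x$, put $x^{\otimes2}=xx^\trans$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

\subsection{Inverse intensity weighting}

A subject under follow-up makes visits with intensity
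\[
\lambda(s)=\lambda_0(s)\exp\{\gamma^\trans g(s)\},
\]
where $g(s)$ is a known function of $\hist(s-)$. The true weight is $w(s)=1/\lambda(s)$. Call a process $f$ \emph{admissible} if $f(s)$ is a measurable function of $\{s,\hist(s-),X(s),Y(s)\}$. For example, $w$ and $e$ are admissible.

\begin{assumption}\label{ass:ident}
(i) $E\{dN(s)\mid\hist(s-),R(s),X(s),Y(s)\}=R(s)\lambda(s)\,ds$. That is,
\begin{equation}\label{eq:comp}
E\int f\,dN=\int E\{R(s)\lambda(s)f(s)\}\,ds
\end{equation}
for every admissible $f$ that is nonnegative or integrable. (ii) For each $s$, $e(s)$ is independent of $\{R(s),X(s)\}$.
\end{assumption}

Part (ii) follows from the independent censoring condition of GXS and their assumption that $X$, $b$ and $\epsilon$ are independent. The two parts together give
\begin{equation}\label{eq:centered}
E\int\phi\,wXe\,dN=0\qquad\text{for every bounded nonrandom function }\phi.
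\end{equation}

\section{Estimation procedure}\label{sec:estimation}

We study the two-stage estimator of GXS without modification.

\subsection{Estimation of weights}

Let $\widehat\gamma$ maximize the partial likelihood, and put $S(s;\gamma)=\sum_iR_i(s)\exp\{\gamma^\trans g_i(s)\}$. The Breslow estimator of $\Lambda_0(s)=\int_0^s\lambda_0$, and its smoothed derivative with kernel $K$ and bandwidth $h=h_n$, are
\[
\widehat\Lambda_0(s)=\int_0^s\frac{\sum_idN_i(u)}{S(u;\widehat\gamma)},\qquad
\widehat\lambda_0(s)=\frac1h\int K\Big(\frac{s-u}{h}\Big)\,d\widehat\Lambda_0(u).
\]
The estimated weight is $\widehat w(s)=\widehat\lambda_0(s)^{-1}\exp\{-\widehat\gamma^\trans g(s)\}$.

\subsection{Estimation of varying coefficients}

Let $B=(B_1,\dots,B_q)^\trans$, with $q=q_n$, be the normalized B-splines of fixed order $z$ on $[0,\tau]$. Put $\Psi(s)=B(s)\otimes I_d$ and $Z(s)=\Psi(s)X(s)=B(s)\otimes X(s)$. (GXS write $X\otimes B$; we order the coordinates of $Z$ to match those of $\Psi$.) The estimator is
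\[
\widehat\beta(t)=\Psi(t)^\trans\widehat\alpha,\qquad
\widehat\alpha=\operatorname*{arg\,min}_{\alpha\in\mathbb R^{qd}}\ \Pn\int\widehat w\,(Y-Z^\trans\alpha)^2\,dN .
\]

\section{Asymptotic properties and inference}\label{sec:theory}

\subsection{Regularity conditions and asymptotic properties}

Assumptions \ref{ass:ident}--\ref{ass:intensity} are numbered as in GXS. Assumption~\ref{ass:first} collects the requirements on the first stage.

\begin{assumption}\label{ass:smooth}
For some integer $p\ge2$, $\beta_1,\dots,\beta_d\in C^p([0,\tau])$.
\end{assumption}

\begin{assumption}\label{ass:spline}
We have $z\ge p$, and the ratio of the longest to the shortest knot interval is bounded.
\end{assumption}

\begin{assumption}\label{ass:design}
The process $X$ is bounded, and the smallest eigenvalue of $Q(s)=E\{R(s)X(s)^{\otimes2}\}$ is bounded away from zero on $[0,\tau]$.
\end{assumption}

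\begin{assumption}\label{ass:moment}
For some $\delta>2$, $\sup_s\{\|b(s)\|_\delta+\|\epsilon(s)\|_\delta\}<\infty$.
\end{assumption}

\begin{assumption}\label{ass:intensity}
The baseline $\lambda_0$ is positive and continuously differentiable on $[0,\tau]$, and $g$ is bounded.
\end{assumption}

\begin{assumption}\label{ass:first}
(i) $\widehat\gamma-\gamma=O_p(n^{-1/2})$.
(ii) The kernel $K$ is integrable and of bounded variation (we take it right-continuous), $\int_{\mathbb R}K=1$, and $\int_{-\infty}^xK$ and $\int_{-x}^\infty K$ are positive for all $x\ge0$.
(iii) $h\to0$ and $nh^{2p+1}\gtrsim1$.
\end{assumption}

Assumption~\ref{ass:first}(i) is the classical property of the partial likelihood estimator, which GXS also quote. In the present setting it holds if $g$ is left-continuous with right limits and the limiting information matrix is nonsingular \citep[Theorems 3.2 and 4.1]{AndersenGill1982}. For their theory GXS take $\lambda_0\in C^r$ with $r\ge p$, a kernel of matching order, and $h\asymp n^{-1/(2r+1)}$. Every such bandwidth satisfies (iii).

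\begin{remark}\label{rmk:conditions}
We state four things that GXS leave implicit.

(a) Assumption~\ref{ass:ident}(i) conditions on $X(s)$. This changes nothing for covariates known at entry, and it cannot be omitted in general. Take $\beta=0$, $b=0$ and $X(s)=\{1,\xi(s)\}^\trans$, where all the $\xi(s)$ and $\epsilon(s)$ are independent random signs, and let visits occur at rate $1+\xi(s)\epsilon(s)/2$. Given the past and $Y(s)$ the rate is $1$, so the weights are constant. Yet the regression of $Y$ on $\xi$ at the visits has slope $1/2$.

(b) The matrix $Q$ includes the factor $R(s)$, so some subjects must be followed until $\tau$. If instead $P(C>\tau-u)=\exp(-1/u)$ for small $u$ and $q\asymp n^{1/5}$, then with probability tending to one the last knot interval contains no visit, and $\widehat\beta$ is undefined.

(c) GXS do not specify the regularity of $K$. The sign condition in Assumption~\ref{ass:first}(ii) keeps the weights positive near the endpoints, as a least squares problem requires. The assumption holds for every symmetric density of bounded variation, including the Epanechnikov kernel that they use, and it allows kernels with negative values.

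(d) A central limit theorem needs a nondegenerate variance. We ask that $\sigma^2$ be bounded away from zero near the point of interest.
\end{remark}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{ass:ident}--\ref{ass:first} hold and $q^2=o(n)$. Then
\[
\|\widehat\beta_j-\beta_j\|=O_p\{q^{-p}+(q/n)^{1/2}\},\qquad j=1,\dots,d.
\]
\end{theorem}

For the second theorem, define
\[
H_n=E\int wZ^{\otimes2}dN,\qquad
\Omega_n=E\Big(\int wZe\,dN\Big)^{\otimes2},\qquad
\Sigma_n(t)=\Psi(t)^\trans H_n^{-1}\Omega_nH_n^{-1}\Psi(t).
\]
The variance in GXS, which we call $\Sigma_n^\circ(t)$, has $\Omega_n$ replaced by
\[
\Omega_n^\circ=E\Big\{\sum_jw(t_j)^2Z(t_j)^{\otimes2}\sigma^2(t_j)+\sum_{j\ne l}w(t_j)w(t_l)Z(t_j)Z(t_l)^\trans\Sigma_b(t_j,t_l)\Big\}.
\]
The leading terms of the two variances are governed by
\[
\Gamma(s)=E\{R(s)w(s)e(s)^2X(s)^{\otimes2}\},\qquad
\Gamma^\circ(s)=\sigma^2(s)\,E\{R(s)w(s)X(s)^{\otimes2}\}.
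\]

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{ass:ident}--\ref{ass:first} hold, $q^2=o(n)$ and $n=o(q^{2p+1})$. Fix $t\in[0,\tau]$ such that $\sigma^2$ is bounded away from zero near $t$.
\begin{itemize}
\item[(a)] The eigenvalues of $\Sigma_n(t)$ are of order $q$, and $\{n\Sigma_n(t)^{-1}\}^{1/2}\{\widehat\beta(t)-\beta(t)\}$ converges in distribution to $N(0,I_d)$.
\item[(b)] The same limit holds with $\Sigma_n^\circ(t)$ in place of $\Sigma_n(t)$ if and only if $|\Sigma_n(t)-\Sigma_n^\circ(t)|=o(q)$. This is the case when $\Gamma=\Gamma^\circ$ near $t$.
\end{itemize}
\end{theorem}

\begin{remark}
GXS assume $q^4\log n=o(n)$ in both theorems, and also $q^\delta=o(n^{\delta-2})$ in the second. The last condition is compatible with $n=o(q^{2p+1})$ only if $\delta>2+1/p$. Here any $\delta>2$ is allowed.
\end{remark}

\begin{remark}\label{rmk:bandwidth}
In their computations GXS use the Epanechnikov kernel with $h\asymp n^{-1/5}$, which satisfies Assumption~\ref{ass:first}(iii) only for $p=2$. Our proof covers this choice for larger $p$ as well. If $K$ is absolutely continuous and $K'$ has bounded variation, then (iii) can be replaced by $h\to0$ and $nh^4\to\infty$ in Theorem~\ref{thm:rate}, and in Theorem~\ref{thm:clt} for $0<t<\tau$. See \S\ref{sub:complements}.
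\end{remark}

\subsection{Inference on varying coefficients}

When visits are driven by past outcomes, $w(s)$ carries information about $b(s)$. The factor $e(s)^2$ in $\Gamma(s)$ then cannot be replaced by its mean, and confidence intervals based on $\Sigma_n^\circ(t)$ can be too short.

\begin{proposition}\label{prop:counter}
There is a model with $d=1$ and bounded outcomes, satisfying both the assumptions of GXS and ours, with the following property. For $K$, $h$ and $q$ as in Theorem~\ref{thm:clt} and every $t\in(0,\tau]$, the statistic $\{n/\Sigma_n^\circ(t)\}^{1/2}\{\widehat\beta(t)-\beta(t)\}$ is asymptotically normal with mean zero and variance
\[
1+\frac{8\rho(t)}{9\{2+\rho(t)\}}>1,\qquad\text{where }\rho(t)=1-\exp(-t).
\]
\end{proposition}

The choice $p=r=2$, $\delta=4$, $q\asymp n^{2/9}$ and $h\asymp n^{-1/5}$ meets all the growth conditions of GXS. Hence their Theorem 4.2 does not hold as printed.

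\section{Discussion}\label{sec:discussion}

The proofs use two facts about $\widehat\lambda_0$: it stays between two positive constants, and its variation on the support of a B-spline is controlled. The constant function $1$ has both properties. The two theorems therefore also hold, with the same $\Sigma_n(t)$, for the weights $\exp\{-\widehat\gamma^\trans g(s)\}$, which need no smoothing. This is a nonparametric counterpart of the proposal of \citet{Buzkova2007}.

Proposition~\ref{prop:counter} concerns only the analytic variance formula. The intervals reported by GXS come from a bootstrap over subjects that does not use the formula, so the proposition does not conflict with their simulations.

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theHsubsection}{S.\arabic{subsection}}

We use three textbook facts about B-splines, valid under Assumptions \ref{ass:smooth} and \ref{ass:spline}; see \citet[Chapters IX, XI and XII]{deBoor2001} and \citet[Chapter 5]{DeVore1993}.
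\begin{itemize}
\item[(B1)] The $B_k$ are nonnegative and sum to one. The support of $B_k$ is an interval $J_k$ made of at most $z$ knot intervals, so its length is $O(1/q)$. If $|k-l|\ge z$, then $B_kB_l=0$.
\item[(B2)] $\int|\Psi(s)^\trans\alpha|^2ds\asymp|\alpha|^2/q$ for all $\alpha\in\mathbb R^{qd}$.
\item[(B3)] There is a spline $\widetilde\beta=\Psi^\trans\widetilde\alpha$ with $\|\widetilde\beta-\beta\|_\infty\lesssim q^{-p}$.
\end{itemize}
Note that $\lambda\asymp1$ and $w\asymp1$ by Assumption~\ref{ass:intensity}.

\subsection{Two lemmas}

The first lemma deals with the dependence within a subject.

\begin{lemma}\label{lem:moment}
Let $f$ be admissible with $|f(s)|\le\phi(s)\{1+|e(s)|\}$, where $\phi$ is nonrandom and bounded. Then, for $2\le\nu<\delta$,
\[
E\Big(\int|f|\,dN\Big)^\nu\lesssim\int\phi^\nu,\qquad
E\sup_s\Big|(\Pn-E)\int_0^sf\,dN\Big|^2\lesssim\frac1n\int\phi^2 .
\]
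\end{lemma}

\begin{proof}
We may take $f$ real. Put $f_j=f(t_j)$ for $j\le m$, and $f_j=0$, $t_j=\infty$ for $j>m$. The intensity is bounded, so $m$ has moments of all orders. Since $j=1+N(t_j-)$ and $N(s-)$ is admissible, \eqref{eq:comp} gives
\[
\sum_jj^\nu E|f_j|^\nu\lesssim\int\phi(s)^\nu\,E\big[(1+m)^\nu\{1+|e(s)|\}^\nu\big]\,ds\lesssim\int\phi^\nu ,
\]
where the last step uses $\nu<\delta$. As $\sum_jj^{-\nu/(\nu-1)}<\infty$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\sum_j\|f_j\|_\nu\lesssim\Big(\int\phi^\nu\Big)^{1/\nu}.
\end{equation}
The first claim follows by Minkowski's inequality.

For the second, fix $j$ and let $\eta_1,\dots,\eta_n$ be independent random signs, independent of the data. Given the data, $\sum_i\eta_if_{ij}\ind(t_{ij}\le s)$ is a martingale in $s$. Symmetrization \citep[Lemma 2.3.1]{vdVW1996} followed by Doob's inequality gives
\[
\Big\|\sup_s\big|(\Pn-E)f_j\ind(t_j\le s)\big|\Big\|_2
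\le2\Big\|\sup_s\big|\Pn\eta f_j\ind(t_j\le s)\big|\Big\|_2
\le4n^{-1/2}\|f_j\|_2 .
\]
Sum over $j$ and apply \eqref{eq:holder} with $\nu=2$.
\end{proof}

The second lemma contains all that we need about the estimated baseline. Put $v=\lambda_0/\widehat\lambda_0$, let $\omega_k$ be the total variation of $v$ on $J_k$, and let $\omega=\max_k\omega_k$.

\begin{lemma}\label{lem:baseline}
Let $q^2=o(n)$. With probability tending to one, $v$ lies between two positive constants on $[0,\tau]$. Moreover, $\omega=O_p\{(qh)^{-1}\}$.
\end{lemma}

\begin{proof}
We first recall the standard bound
\begin{equation}\label{eq:breslow}
\|\widehat\Lambda_0-\Lambda_0\|_\infty=O_p(n^{-1/2}).
\end{equation}
Assumption~\ref{ass:design} gives $P(C=\tau)>0$, so for some $c>0$ the event $\{\inf_sS(s;\gamma)\ge cn\}$ has probability tending to one. On this event, and with $\gamma$ in place of $\widehat\gamma$, the difference $\widehat\Lambda_0-\Lambda_0$ equals the martingale
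\[
\int_0^s\frac{\ind\{S(u;\gamma)\ge cn\}}{S(u;\gamma)}\sum_i\{dN_i(u)-R_i(u)\lambda_i(u)\,du\},
\]
whose variance is at most $\Lambda_0(\tau)/(cn)$. Restoring $\widehat\gamma$ multiplies the jumps of $\widehat\Lambda_0$ by $1+O_p(n^{-1/2})$, uniformly. Doob's inequality now gives \eqref{eq:breslow}.

Extend $\widehat\Lambda_0$ and $\Lambda_0$ to be constant on each side of $[0,\tau]$. By Fubini's theorem,
\begin{equation}\label{eq:mixture}
\widehat\lambda_0(s)=\frac1h\int_{\mathbb R}\widehat\Lambda_0(s-hx)\,dK(x).
\end{equation}
Let $\lambda_h$ be the same expression with $\Lambda_0$. Then $\|\widehat\lambda_0-\lambda_h\|_\infty=O_p(n^{-1/2}h^{-1})=o_p(1)$ and, uniformly in $s$,
\begin{equation}\label{eq:lambdah}
\lambda_h(s)=\int_{(s-\tau)/h}^{s/h}K(x)\lambda_0(s-hx)\,dx=\lambda_0(s)\int_{(s-\tau)/h}^{s/h}K(x)\,dx+o(1).
\end{equation}
The range of integration contains $0$ and extends at least $\tau/(2h)$ to one side. By Assumption~\ref{ass:first}(ii), the last integral lies between two positive constants for small $h$. This proves the first claim.

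The function $\widehat\Lambda_0$ is nondecreasing. By \eqref{eq:breslow}, its increase over intervals of length $O(1/q)$ is uniformly $O_p(q^{-1}+n^{-1/2})=O_p(q^{-1})$. By \eqref{eq:mixture}, the variation of $\widehat\lambda_0$ on $J_k$ is therefore $O_p\{(qh)^{-1}\}$, uniformly in $k$. The same bound holds for $v$, because $\lambda_0$ is Lipschitz and $\widehat\lambda_0$ is bounded away from zero.
\end{proof}

\subsection{The normal equations}

Put $\Delta=\widehat\alpha-\widetilde\alpha$. The normal equations are $\widehat H\Delta=T$, where
\[
\widehat H=q\,\Pn\int\widehat wZ^{\otimes2}dN,\qquad
T=q\,\Pn\int\widehat wZ\{e+X^\trans(\beta-\widetilde\beta)\}\,dN .
\]
We compare these with
\[
G=q\,\Pn\int wZ^{\otimes2}dN,\qquad H=EG=qH_n,\qquad U=q\,\Pn\int wZe\,dN .
\]
Subscripts $k,l\in\{1,\dots,q\}$ denote blocks of size $d$, and all $O_p$ and $o_p$ terms are uniform in them. By (B1) the three matrices are \emph{banded}, meaning that their blocks vanish for $|k-l|\ge z$. A banded matrix has fewer than $2z$ nonzero block diagonals, so its norm is at most $2z$ times the largest norm of a block.

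Let $v_k$ be the value of $v$ at the right end of $J_k$. By Assumption~\ref{ass:first}(i) and the boundedness of $g$, uniformly over subjects and times,
\begin{equation}\label{eq:what}
\widehat w=vw\,\{1+O_p(n^{-1/2})\}.
\end{equation}
We show that the $k$th block rows of $\widehat H$ and $T$ are close to $v_k$ times those of $H$ and $U$.

\medskip\noindent\emph{The left side.} By \eqref{eq:comp}, $H=q\int\Psi Q\Psi^\trans ds$. Its eigenvalues are of order one by (B2) and Assumption~\ref{ass:design}. The matrix $G$ has $O(q)$ nonzero entries, each with variance $O(q/n)$ by Lemma~\ref{lem:moment}, so $E|G-H|^2\lesssim q^2/n\to0$. With probability tending to one, \eqref{eq:what} and Lemma~\ref{lem:baseline} place $\widehat H$ between two fixed positive multiples of $G$. Hence there is a constant $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:spectrum}
\text{the eigenvalues of $H$ and $\widehat H$ lie in }[c,1/c].
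\end{equation}
We work on this event, on which $\widehat\alpha$ exists and is unique. Since $|v-v_k|\le\omega_k$ on $J_k$, we have $|\widehat H_{kl}-v_kG_{kl}|\le\{\omega_k+O_p(n^{-1/2})\}\operatorname{tr}G_{kl}$. Therefore
\begin{equation}\label{eq:left}
|\widehat H_{kl}-v_kH_{kl}|\le O_p(1)\,\omega_k+o_p(1).
\end{equation}

\noindent\emph{The right side.} Define
\[
U_k(s)=q\,\Pn\int_0^swB_kXe\,dN,\qquad U_k^*=\sup_s|U_k(s)|,\qquad L_k=q\,\Pn\int B_k(1+|e|)\,dN,
\]
so that $U_k=U_k(\tau)$. We have $EU_k(s)=0$ by \eqref{eq:centered} and $EL_k\lesssim1$ by \eqref{eq:comp}. Lemma~\ref{lem:moment}, with $\phi$ a multiple of $qB_k$, then gives
\begin{equation}\label{eq:second}
E(U_k^*)^2\lesssim q/n,\qquad EL_k^2\lesssim1 .
\end{equation}
By \eqref{eq:what} and (B3), $|T_k-\int v(s)\,dU_k(s)|\le O_p(q^{-p}+n^{-1/2})L_k$. The step function $U_k(\cdot)$ jumps only in $J_k$, so summation by parts gives $|\int\{v(s)-v_k\}\,dU_k(s)|\le\omega_kU_k^*$. Thus
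\begin{equation}\label{eq:right}
|T_k-v_kU_k|\le\omega_kU_k^*+O_p(q^{-p}+n^{-1/2})\,L_k .
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}

By (B2), \eqref{eq:spectrum}, \eqref{eq:second} and \eqref{eq:right},
\begin{equation}\label{eq:rate}
\|\widehat\beta_j-\widetilde\beta_j\|^2\lesssim|\Delta|^2/q\lesssim|T|^2/q=O_p(q/n)(1+\omega^2)+O_p(q^{-2p}).
\end{equation}
Now $\omega^2=O_p\{(qh)^{-2}\}$ by Lemma~\ref{lem:baseline}, and
\[
\frac qn(qh)^{-2}\le\frac qn\{1+(qh)^{-(2p+1)}\}=\frac qn+\frac{q^{-2p}}{nh^{2p+1}}\lesssim\frac qn+q^{-2p}.
\]
Together with (B3), this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Put $a_n=(q/n)^{1/2}$. The conditions $n=o(q^{2p+1})$ and $nh^{2p+1}\gtrsim1$ imply $q^{-p}+n^{-1/2}=o(a_n)$ and $qh\to\infty$. In particular, $\omega=o_p(1)$.

\medskip\noindent\emph{Step 1: localization.} Choose $k_0$ with $B_{k_0}(t)>0$. For $0<\theta<1$, let $W$ be block diagonal with blocks $\theta^{|k-k_0|}I_d$. Let $A$ be $H$ or $\widehat H$. The matrix $WAW^{-1}-A$ is banded, and its blocks have norm at most $(\theta^{-z}-1)/c$. Fix $\theta$, depending only on $c$ and $z$, so close to $1$ that $|WAW^{-1}-A|\le c/2$. Then \eqref{eq:spectrum} gives the first of the bounds
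\begin{equation}\label{eq:local}
|WA^{-1}W^{-1}|\le2/c,\qquad|W^{-1}A^{-1}W|\le2/c,\qquad|W^{-1}\Psi(t)|\lesssim1 .
\end{equation}
The second follows by transposition, and the third follows from (B1).

\medskip\noindent\emph{Step 2: linearization.} Let $D$ be block diagonal with blocks $v_kI_d$. The normal equations can be rewritten as
\begin{equation}\label{eq:identity}
\Delta-H^{-1}U=\widehat H^{-1}\big\{(T-DU)+(DH-\widehat H)H^{-1}U\big\}.
\end{equation}
Since $\sum_k\theta^{2|k-k_0|}\lesssim1$, the bounds \eqref{eq:second} and \eqref{eq:right} give $|WU|=O_p(a_n)$ and $|W(T-DU)|=o_p(a_n)$. The banded matrix $W(DH-\widehat H)W^{-1}$ has norm $o_p(1)$ by \eqref{eq:left}. Multiplying \eqref{eq:identity} by $W$ and using \eqref{eq:local}, we get $|W(\Delta-H^{-1}U)|=o_p(a_n)$. By the last bound in \eqref{eq:local} and (B3),
\begin{equation}\label{eq:linear}
\widehat\beta(t)-\beta(t)=\Psi(t)^\trans H^{-1}U+o_p(a_n).
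\end{equation}

\noindent\emph{Step 3: normality.} Let $x\in\mathbb R^d$ be a unit vector, which may depend on $n$. Put
\[
u=H^{-1}\Psi(t)x,\qquad\phi(s)=q\sum_kB_k(s)u_k,\qquad f=w\,\phi^\trans Xe,\qquad\zeta=\int f\,dN .
\]
Then $x^\trans\Psi(t)^\trans H^{-1}U=\Pn\zeta$, with $E\zeta=0$ and $E\zeta^2=x^\trans\Sigma_n(t)x$. By (B1), $1/z\le|\Psi(t)x|^2\le1$, so $|u|\asymp1$. By \eqref{eq:local}, $|W^{-1}u|\lesssim1$, so $|u_k|\lesssim\theta^{|k-k_0|}$. Hence, by (B1) and (B2), there is $c'>0$ such that
\begin{equation}\label{eq:kernel}
\int|\phi|^2\asymp q,\qquad|\phi(s)|\lesssim q\exp(-c'q|s-t|),\qquad\int|\phi|^\nu\lesssim q^{\nu-1}\quad(\nu\ge1).
\end{equation}

To find the variance, let $F(s)=\int_{[0,s)}f\,dN$, so that $\zeta^2=\int f^2dN+2\int Ff\,dN$. The process $F$ is admissible, and $\|F(s)\|_2\lesssim q^{1/2}$ by Lemma~\ref{lem:moment}. By \eqref{eq:comp},
\begin{equation}\label{eq:cross}
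E\int|Ff|\,dN\lesssim\int|\phi(s)|\,\|F(s)\|_2\|e(s)\|_2\,ds\lesssim q^{1/2}.
\end{equation}
Applying \eqref{eq:comp} to $f^2$ as well, we obtain
\begin{equation}\label{eq:variance}
x^\trans\Sigma_n(t)x=\int\phi^\trans\Gamma\phi\,ds+O(q^{1/2}).
\end{equation}
Since $w\asymp1$, Assumption~\ref{ass:ident}(ii) places $\Gamma(s)$ between two fixed positive multiples of $\sigma^2(s)Q(s)$. By \eqref{eq:kernel}, the complement of any neighbourhood of $t$ contributes $o(1)$ to $\int|\phi|^2$. Therefore $E\zeta^2\asymp q$, uniformly in $x$.

Finally, fix $2<\nu<\delta$. By Lemma~\ref{lem:moment} and \eqref{eq:kernel}, the Lyapunov ratio satisfies
\[
\frac{nE|\zeta|^\nu}{(nE\zeta^2)^{\nu/2}}\lesssim\frac{nq^{\nu-1}}{(nq)^{\nu/2}}=\Big(\frac qn\Big)^{\nu/2-1}\to0 .
\]
So $(n/E\zeta^2)^{1/2}\,\Pn\zeta$ converges in distribution to $N(0,1)$. Take $x$ proportional to $\Sigma_n(t)^{-1/2}y$ for a fixed unit vector $y$. The Cram\'er--Wold device and \eqref{eq:linear} then give part (a).

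\medskip\noindent\emph{Part (b).} The diagonal terms of $\Omega_n^\circ$ are evaluated by \eqref{eq:comp}. As $\Sigma_b$ is bounded, the other terms are handled by \eqref{eq:cross} with $f=|w\phi^\trans X|$ and with $1$ in place of $e$. This gives
\begin{equation}\label{eq:variance0}
x^\trans\Sigma_n^\circ(t)x=\int\phi^\trans\Gamma^\circ\phi\,ds+O(q^{1/2}),
\end{equation}
which is again of order $q$. Every subsequence thus has a further subsequence along which $\Sigma_n(t)/q\to V$ and $\Sigma_n^\circ(t)/q\to V_\circ$, with both limits positive definite. Along it, by (a), the statistic normalized by $\Sigma_n^\circ(t)$ converges to $N(0,V_\circ^{-1/2}VV_\circ^{-1/2})$. This law is $N(0,I_d)$ exactly when $V=V_\circ$, which proves the equivalence. If $\Gamma=\Gamma^\circ$ near $t$, then \eqref{eq:kernel}, \eqref{eq:variance} and \eqref{eq:variance0} give $|\Sigma_n(t)-\Sigma_n^\circ(t)|=O(q^{1/2})$. \qed

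\subsection{Proofs of Proposition \ref{prop:counter} and Remark \ref{rmk:bandwidth}}\label{sub:complements}

Neither argument is needed for the two theorems.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $X=1$, $\beta=0$ and $C=\tau$. Let $b$ be constant in time, equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let the measurement errors be independent and equal to $\pm1/4$ with equal probabilities. Then $\sigma^2=9/16$, and any one observation reveals $b^2=\ind(|Y|>1/2)$.

Let $g(s)$ indicate that there has been a visit before $s$ and that the latest outcome exceeded $1/2$ in absolute value. Take $\lambda_0=1$ and $\gamma=-\log2$. The first visit occurs at rate $1$ whatever the value of $b$, and
\[
g(s)=b^2\,\ind(t_1<s),\qquad w(s)=1+g(s).
\]
The visits can thus be generated from $b$, independently of $\epsilon$, and Assumptions \ref{ass:ident}--\ref{ass:intensity} hold, as do the versions in GXS. The process $g$ is left-continuous with right limits, and $g(s)$ is nondegenerate for $s>0$. The information for $\gamma$ is therefore positive, and Assumption~\ref{ass:first}(i) holds. We compute
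\[
\Gamma^\circ(s)=\frac9{16}\Big\{1+\frac{\rho(s)}2\Big\},\qquad
\Gamma(s)-\Gamma^\circ(s)=\operatorname{cov}\{w(s),e(s)^2\}=\rho(s)\operatorname{var}(b^2)=\frac{\rho(s)}4 .
\]
Both functions are continuous. By \eqref{eq:kernel}, \eqref{eq:variance} and \eqref{eq:variance0}, $\Sigma_n(t)/\Sigma_n^\circ(t)\to\Gamma(t)/\Gamma^\circ(t)$, which is the stated variance. Now apply Theorem~\ref{thm:clt}(a).
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:bandwidth}]
The condition $nh^{2p+1}\gtrsim1$ was used only to ensure $nh^2\to\infty$ and to control the $\omega_k$. Applying \eqref{eq:mixture} to $K'$ shows that $(\widehat\lambda_0-\lambda_h)'=O_p(n^{-1/2}h^{-2})=o_p(1)$, uniformly almost everywhere. Differentiating the first integral in \eqref{eq:lambdah} gives
\[
|\lambda_h'(s)|\lesssim1+h^{-1}|K(s/h)|+h^{-1}|K\{(s-\tau)/h\}| .
\]
Integrating over $J_k$ yields $\omega=O_p(1)$, so Theorem~\ref{thm:rate} follows from \eqref{eq:rate}.

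When $q\to\infty$, the same bounds give $\omega_k=o_p(1)$ uniformly over the $J_k$ contained in a fixed compact subinterval of $(0,\tau)$. For $0<t<\tau$ it follows that $\max_k\theta^{|k-k_0|}\omega_k=o_p(1)$. Choose $\theta$ so that \eqref{eq:local} holds for both $W$ and $W^2$. By \eqref{eq:left}--\eqref{eq:right},
\[
|W^2(T-DU)|=o_p(a_n),\qquad|W^2(DH-\widehat H)W^{-1}|=o_p(1).
\]
Multiplying \eqref{eq:identity} by $W^2$ gives \eqref{eq:linear}, and the rest of the proof is unchanged.
\end{proof}

\end{document}
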